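# Beyond Gradient Variation: Value-Variation Universal Regret for Online Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Universal online algorithms attain $O(\sqrt{V_T})$, $O(d\log V_T)$ and $O(\log V_T)$ regret for convex, exp-concave and strongly convex smooth losses without knowing the curvature. Here $V_T$ is the gradient variation. We improve these guarantees using the *value variation* $U_T$, the sum of the squared changes in loss values, which is always $O(V_T)$ and can be far smaller. With one gradient per round, our first method has convex regret of order
$$\sqrt{dU_T\log\big(1+V_T/(dU_T)\big)}+d\log\big(1+\sqrt{V_T}/d\big),$$
and it keeps both logarithmic bounds, with no hidden $\log\log T$ factor. The new rate never exceeds $O(\sqrt{V_T})$, and it can be $O(\log T)$ when $\sqrt{V_T}=\Theta(T^{1/4})$. Our second method keeps these guarantees up to iterated logarithms and lowers the strongly convex regret to $O(\log U_T)$. We also prove lower bounds. The leading convex term is optimal up to an absolute constant, jointly in $d$, $U_T$ and $V_T$. Among the three classes, only the strongly convex one admits a bound in terms of $U_T$ alone.

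## 1 Introduction

In online convex optimization (OCO), a learner repeatedly picks a point $x_t$ from a compact convex set $\mathcal X\subset\mathbb R^d$ and is then charged by a convex function $f_t$. Its performance over $T$ rounds is measured by
$$\mathrm{Reg}_T=\sum_{t=1}^T f_t(x_t)-\min_{u\in\mathcal X}\sum_{t=1}^T f_t(u).$$
The worst-case rates are $\sqrt T$ for convex losses, $\frac d\alpha\log T$ for $\alpha$-exp-concave losses, and $\frac1\lambda\log T$ for $\lambda$-strongly convex losses (Zinkevich, 2003; Hazan et al., 2007). One would like a single algorithm that attains all three and does better when the losses change slowly. We review both goals below.

### 1.1 Universality: Gradient-Variation Bounds under Unknown Curvature

MetaGrad (van Erven and Koolen, 2016) and Maler (Wang et al., 2019) adapt to unknown curvature. For smooth losses, Chiang et al. (2012) showed that the horizon can be replaced by the gradient variation
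$$V_T=\sum_{t=2}^T\delta_t^2,\qquad \delta_t=\sup_{x\in\mathcal X}\|\nabla f_t(x)-\nabla f_{t-1}(x)\|.$$
Zhao, Yan, Yu and Zhou (2025), extending Yan et al. (2023, 2024), combine the two properties. Their strongest result (Theorem 4 there) gives $O(\sqrt{V_T})$, $O(\frac d\alpha\log V_T)$ and $O(\frac1\lambda\log V_T)$ with one gradient per round. It assumes smoothness on an enlargement of $\mathcal X$. Yu and Zhao (2026) obtain the same rates with smoothness on $\mathcal X$ only. Both papers count $\log\log T$ as a constant.

A separate line of work removes the ensemble from universal algorithms (Asgari, 2026; Yang et al., 2026). Its bounds do not adapt to variation.

### 1.2 Adaptivity: From Gradients to Values

Regret involves only loss values, and values can be stable while gradients are not. Shifting a sharply bent function slightly is an example. We therefore study the **value variation**
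$$U_T=\sum_{t=2}^T\omega_t^2,\qquad \omega_t=\max_{\mathcal X}(f_t-f_{t-1})-\min_{\mathcal X}(f_t-f_{t-1}).\tag{1.1}$$
On a domain of diameter $D$ we have $U_T\le D^2V_T$. No reverse inequality holds.

The unsquared changes underlie the temporal variability of Besbes et al. (2015). Campolongo and Orabona (2020) bound static regret linearly in that quantity, using implicit updates that access the whole loss. Squared changes appear in the experts bound of Chiang et al. (2012). Running that algorithm on a net of $\mathcal X$ gives a rate of type $\sqrt{dU_T\log T}$, but it takes exponentially many function evaluations per round. Our learner sees one gradient and no function values, so it cannot even compute $U_T$.

### 1.3 Contributions and Techniques

Treat the diameter, gradient bound and smoothness as constants, and read $V_T$ as $2+V_T$. Our convex rate is
$$\sqrt{dU_T\log\Big(1+\frac{V_T}{dU_T}\Big)}+d\log\Big(1+\frac{\sqrt{V_T}}d\Big).\tag{1.2}$$
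Each of the two terms is at most $\sqrt{V_T}$, in every dimension.

- **Method I** attains (1.2) together with both logarithmic bounds. It needs neither the horizon nor the smoothness constant, and its bounds have no iterated logarithms (Theorem 1).
- **Method II** also replaces $\log V_T$ by $\log(2+U_T)$ for strongly convex losses, at the price of iterated logarithms in its other bounds (Theorem 2).
- **Lower bounds** match the first term of (1.2), including its logarithm. They also show that the exp-concave rate cannot be replaced by any function of $U_T$ alone (Theorem 3).

**Table 1.** Universal regret for smooth losses, with one gradient and $O(\log T)$ base learners per round.

| Method | Strongly convex | Exp-concave | Convex | Hides $\log\log T$ |
|---|---|---|---|---|
| Zhao et al. (2025), Theorem 3 | $\log V_T$ | $d\log V_T$ | $\sqrt{V_T\log V_T}$ | yes |
| Zhao et al. (2025), Theorem 4 | $\log V_T$ | $d\log V_T$ | $\sqrt{V_T}$ | yes |
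| Yu and Zhao (2026) | $\log V_T$ | $d\log V_T$ | $\sqrt{V_T}$ | yes |
| **Method I** | $\log V_T$ | $d\log V_T$ | (1.2) | no |
| **Method II** | $\log(2+U_T)$ | $d\log V_T$ | (1.2) | last two rates only |

**Techniques.** The upper bounds rest on one inequality (Lemma 4). The change in the instantaneous linearized regret is controlled by $\omega_t$, by the learner's movement, and by two Bregman divergences. After squaring, everything except $\omega_t^2$ is cancelled by negative terms. The lower bound plays independent sign games on nested cubes, each at the same cost in value variation.

The algorithms are assembled from known components:

- The quadratic surrogates come from MetaGrad and Maler. Chen et al. (2021) give an optimistic version.
- The weight update follows Wei et al. (2016).
- Using the previous instantaneous regret as optimism, and keeping the negative Bregman terms, are ideas of Yan et al. (2023, 2024).
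- The corrected gradient that produces a negative movement term is due to Yu and Zhao (2026).
- Giving one learner a fixed weight goes back to Even-Dar et al. (2008) and Sani et al. (2014). Asgari (2026) uses the regret of such a reference learner to cap a wealth process, as Method I does.

**Organization.** Section 2 gives the setup and a common framework. Sections 3 and 4 present the two methods, and Section 5 the lower bounds. Section 6 discusses implications and Section 7 concludes. The proofs are in the appendices.

## 2 Problem Setup and Preliminaries

**Notation.** Norms are Euclidean, $\|v\|_A^2=v^\top Av$, and logarithms are natural. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences.

### 2.1 Problem Setup and Assumptions

After playing $x_t$, the learner observes only $g_t=\nabla f_t(x_t)$. For a nonsmooth loss, $\nabla f_t(x)$ denotes the subgradient reported at $x$.

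**Assumption 1 (Boundedness).** The diameter of $\mathcal X$ is at most $D$. Each $f_t$ is convex, and $\|\nabla f_t\|\le G$ on $\mathcal X$. The learner knows $G$ and $D$.

**Assumption 2 (Smoothness on $\mathcal X$).** Each $f_t$ is differentiable, and its gradient is $L$-Lipschitz on $\mathcal X$.

**Definition 1.** Let $\mathcal D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$. A function $f$ is *$\lambda$-strongly convex* if $\mathcal D_f(y,x)\ge\frac\lambda2\|y-x\|^2$ for all $x,y\in\mathcal X$. It is *$\alpha$-exp-concave* if $\mathcal D_f(y,x)\ge\frac\alpha2\langle\nabla f(x),y-x\rangle^2$ for all $x,y\in\mathcal X$.

These are the definitions of Zhao et al. (2025). We always take $0<\alpha\le1/(2GD)$ and $0<\lambda\le G/(2D)$, since a larger parameter can be lowered to this range.

### 2.2 Two Rate Functions

For $B,z,U>0$, define
$$\varphi_B(z)=z\log\Big(1+\frac Bz\Big),\qquad \Psi_B(U)=\sqrt{dU\log\Big(1+\frac{B^2}{dU}\Big)},$$
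with $\varphi_B(0)=\Psi_B(0)=0$ and $\varphi_B(\infty)=B$.

We use the following elementary facts freely. The function $\varphi_B(z)$ is nondecreasing, concave and subadditive in each argument, and it is $1$-Lipschitz in $B$. Multiplying one argument by $\theta\ge1$ multiplies it by at most $\theta$. The function $\Psi_B$ is nondecreasing, and
$$(\log2)\min\{B,z\}\le\varphi_B(z)\le B,\qquad \Psi_B(U)\le B.\tag{2.1}$$

**Lemma 1 (Tuning).** For $U>0$, let $\zeta_*=dU/\Psi_B(U)$. Then $\frac12\Psi_B(U)\le\varphi_B(\zeta_*)\le\Psi_B(U)$.

### 2.3 A General Ensemble Framework

We describe and analyze the algorithms with $G=D=1$. This is arranged by dividing points by $D$ and losses by $GD$. The parameters $(L,\lambda,\alpha,V_T,U_T)$ then become $(LD/G,\ \lambda D/G,\ \alpha GD,\ V_T/G^2,\ U_T/(GD)^2)$. Theorems are stated in the original units.

Fix $x_0\in\mathcal X$, and set $\ell_0=0$ and $r_0\equiv0$. After round $t$, form
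$$\Delta_t=x_t-x_{t-1},\qquad \ell_t=g_t+\Delta_t,\qquad e_t=\ell_t-\ell_{t-1},\qquad b_t=\Big(16+\sum_{s=1}^t\|e_s\|^2\Big)^{1/2},$$
and the affine functions
$$r_t(y)=\langle\ell_t,x_t-y\rangle,\qquad \xi_t(y)=r_t(y)-r_{t-1}(y)=\langle e_t,x_t-y\rangle+\langle\ell_{t-1},\Delta_t\rangle.\tag{2.2}$$
Then $\|\ell_t\|\le2$ and $\|e_t\|\le4$. On $\mathcal X$ we have $|r_t|\le2$ and $|\xi_t|\le4$. Write
$$R_T(u)=\sum_{t=1}^Tr_t(u),\qquad S=\sum_{t=1}^T\|\Delta_t\|^2.$$

**Base learners.** A base learner has a *level* $z\in\{2^5,2^6,\dots\}$, a starting round $\tau$, and one of two types:

| Type | $k$ | $q_t(y)$ | $H_t=\frac12\nabla^2q_t$ |
|---|---|---|---|
| Newton | $d$ | $\xi_t(y)^2$ | $e_te_t^\top$ |
| isotropic | $1$ | $32\lVert x_t-y\rVert^2+8\lVert\Delta_t\rVert^2$ | $32I$ |

By (2.2), both types satisfy $q_t\ge\xi_t^2$. In round $t\ge\tau$ the learner proposes
$$y_t=\arg\min_{y\in\mathcal X}\Big\{\frac{\mu_t}2\|y-x_0\|^2+\sum_{s=\tau}^{t-1}\Big(\langle\ell_s,y\rangle+\frac2zq_s(y)\Big)+\langle\ell_{t-1},y\rangle\Big\},\tag{2.3}$$
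with $\mu_t=kz$. One further sequence, the *anchor* $a_t$, follows (2.3) with $\tau=1$, $q_s\equiv0$ and $\mu_t=b_{t-1}$.

**Lemma 2 (Base regret).** For every $u\in\mathcal X$, the anchor satisfies $\sum_{t=1}^T\langle\ell_t,a_t-u\rangle\le3b_T$. Every base learner with $\tau\le T$ satisfies
$$\sum_{t=\tau}^T\Big(\langle\ell_t,y_t-u\rangle+\frac{\xi_t(y_t)^2}z\Big)\le\frac{kz}2+\mathcal E+\frac2z\sum_{t=1}^Tq_t(u),$$
where $\mathcal E=\sum_{t=\tau}^T\|e_t\|^2_{A_t^{-1}}$ and $A_t=\mu_tI+\frac4z\sum_{s=\tau}^tH_s$. Moreover, $\mathcal E\le\varphi_{b_T}(kz)$.

**Meta algorithm.** Learner $i$ enters in round $\tau_i$ with wealth $P_{\tau_i-1,i}>0$. The anchor has a fixed weight $w_0\in\{0,1\}$. Summing over the learners that have started, we play
$$x_t=\frac{w_0a_t+\sum_iw_{t,i}y_{t,i}}{w_0+\sum_iw_{t,i}},\qquad w_{t,i}=\frac{P_{t-1,i}}{z_i}\exp\Big(\frac{r_{t-1}(y_{t,i})}{z_i}\Big).\tag{2.4}$$
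After observing $g_t$, we update
$$P_{t,i}=P_{t-1,i}\exp\Big(\frac{r_t(y_{t,i})}{z_i}-\frac{\xi_t(y_{t,i})^2}{z_i^2}\Big).\tag{2.5}$$

**Lemma 3 (Total wealth).** For any proposals in $\mathcal X$,
$$\sum_iP_{T,i}\le\sum_iP_{\tau_i-1,i}-w_0\sum_{t=1}^Tr_t(a_t),$$
where $i$ ranges over the learners with $\tau_i\le T$.

Since $r_t(u)=r_t(y_t)+\langle\ell_t,y_t-u\rangle$, Lemma 2 and (2.5) give, for each started Newton or isotropic learner,
$$R_T(u)\le R_{\tau-1}(u)+z\log\frac{P_T}{P_{\tau-1}}+\frac{kz}2+\mathcal E+\frac2z\sum_{t=1}^Tq_t(u).\tag{2.6}$$

## 3 Method I: Online Ensemble with an Anchor

### 3.1 Requirement on the Ensemble

Fix a comparator $u$. Let $N_t=\mathcal D_{f_t}(u,x_t)\in[0,2]$ and $N=\sum_tN_t$. Summing the identity $2\langle\Delta_t,x_t-u\rangle=\|x_t-u\|^2-\|x_{t-1}-u\|^2+\|\Delta_t\|^2$ gives
$$\sum_{t=1}^T\big(f_t(x_t)-f_t(u)\big)\le R_T(u)+\frac12-\frac S2-N.\tag{3.1}$$
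The two negative terms let us convert the Newton penalty $\sum_t\xi_t(u)^2$ into value variation.

To cover convex and exp-concave losses together, let $U_T^\alpha$ be the sum of $\omega_t^2$ over those $t\ge2$ for which $f_t$ or $f_{t-1}$ is *not* $\alpha$-exp-concave. Thus $U_T^\alpha\le U_T$, and $U_T^\alpha=0$ when all losses are $\alpha$-exp-concave.

**Lemma 4 (Value-variation conversion).** Under Assumption 1, for every $\alpha$,
$$\sum_{t=1}^T\xi_t(u)^2\le4+4U_T^\alpha+\frac{16}\alpha N+20S.$$

Our bounds involve the scale
$$B=\min\Big\{GD\sqrt T,\ \ D\sqrt{V_T}+GD+\frac{L^2D^3}G\Big\},\tag{3.2}$$
where the second entry is omitted if Assumption 2 is not made. The next lemma states what the ensemble must deliver.

**Lemma 5 (Reduction).** Let $\Gamma\ge1$. Suppose that for both types, every level $z$ and every $u\in\mathcal X$,
$$R_T(u)\le\Gamma\varphi_{b_T}(kz)+\frac2z\sum_{t=1}^Tq_t(u)+\frac S{16}.\tag{3.3}$$
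Then $\mathrm{Reg}_T\le C\Gamma^2\big(\varphi_B(d/\alpha)+\Psi_B(U_T^\alpha)\big)$ for every $\alpha$. For $\lambda$-strongly convex losses, also $\mathrm{Reg}_T\le C\Gamma^2\varphi_B(G^2/\lambda)$.

### 3.2 Overall Algorithm and Regret Guarantee

> **Method I.** Run (2.3)–(2.5) with $w_0=1$. For each level $z$, start one Newton learner and one isotropic learner in the first round $\tau$ with $b_{\tau-1}\ge z$. Give each of them initial wealth $z$.

If $R_T(u)\ge0$ for some $u$, the anchor keeps the total wealth at $O(b_T)$. A learner that entered with wealth $z$ then pays about $z\log(b_T/z)$ in (2.6), which is of the order of $\varphi_{b_T}(z)$.

**Theorem 1.** Under Assumption 1, with $B$ as in (3.2), Method I satisfies for every $T\ge1$
$$\mathrm{Reg}_T\le C\cdot\begin{cases}\dfrac{G^2}\lambda\log\Big(1+\dfrac{\lambda B}{G^2}\Big),&\text{for $\lambda$-strongly convex losses},\\[3mm] \dfrac d\alpha\log\Big(1+\dfrac{\alpha B}d\Big),&\text{for $\alpha$-exp-concave losses},\\[3mm] \sqrt{dU_T\log\Big(1+\dfrac{B^2}{dU_T}\Big)}+dGD\log\Big(1+\dfrac B{dGD}\Big),&\text{for convex losses}.\end{cases}$$
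More generally, for convex losses and every $\alpha$,
$$\mathrm{Reg}_T\le C\big(\varphi_B(d/\alpha)+\Psi_B(U_T^\alpha)\big).\tag{3.4}$$

By (2.1), the convex bound is at most $2CB$. Under Assumption 2, Theorem 1 therefore contains all three rates of Zhao et al. (2025) and Yu and Zhao (2026). In round $t$ the method uses one gradient and solves $O(1+\log t)$ convex quadratic problems over $\mathcal X$.

## 4 Method II: Online Ensemble with a Summable Prior

For strongly convex smooth losses, $V_T$ can be removed altogether. The reason is a Landau-type interpolation inequality.

**Lemma 6 (Interpolation).** Under Assumptions 1 and 2 with $G=D=1$, suppose that $\mathcal X$ contains a ball of radius $\rho$. Then $\delta_t^2\le4(L+1)\omega_t/\rho$.

Hence $U_T$ controls $\sum_t\delta_t^4$. This in turn controls $\sum_t\delta_t^2/t$, the main cost of an isotropic learner. The meta regret of Method I would still be of order $\log V_T$, so we now keep the total wealth bounded.

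> **Method II.** Run (2.3)–(2.5) with $w_0=0$. For each level $z=2^j$, start three learners in round $\tau=z/32$: a Newton learner, an isotropic learner, and a follower that proposes $y_t=a_t$. Give each of them initial wealth $j^{-2}$.

**Theorem 2.** Under Assumption 1, Method II satisfies every bound of Theorem 1 with an extra factor $(\log\log(16T))^2$. Suppose also that Assumption 2 holds, that the losses are $\lambda$-strongly convex, and that $\mathcal X$ contains a ball of radius $\rho$. Then for every $T\ge1$,
$$\mathrm{Reg}_T\le\frac{CG^2}\lambda\Big[\log\Big(1+\frac{U_T}{G^2D^2}\Big)+\log\frac{G+LD}{\rho\lambda}\Big].$$

The algorithm does not use $\rho$. Any domain with more than one point contains such a ball within its affine hull, and the problem can be restricted to that hull.

## 5 Lower Bounds

Let $\zeta_0=\infty$ for the convex class, $\zeta_0=d/\alpha$ for the $\alpha$-exp-concave class, and $\zeta_0=G^2/\lambda$ for the $\lambda$-strongly convex class.

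**Theorem 3.** Let $\mathcal X\subset\mathbb R^d$ be a cube of diameter $D$. Consider any learner, which may be randomized and may observe each $f_t$ completely after playing. In each setting below, some fixed sequence in the given class satisfies Assumption 1, has $U_T\le U$, and forces
$$\mathbb E[\mathrm{Reg}_T]\ge c\min\big\{\Psi_B(U),\ \varphi_B(\zeta_0)\big\}.$$

**(a) Lipschitz losses.** The class is any of the three, $T\ge1024d^2$, $U\ge32G^2D^2\log(1+T)$, and $B=GD\sqrt T$.

**(b) Smooth losses.** The class is convex or $\alpha$-exp-concave, the numbers $L,U,V>0$ are arbitrary, $T$ is sufficiently large, and $B=D\sqrt V$. The sequence is also $L$-smooth and has $V_T\le V$.

**Remark 1 (Tightness).** Theorem 1 gives regret at most $C\min\{\Psi_B(U)+\varphi_B(dGD),\ \varphi_B(\zeta_0)\}$. Suppose that $U\ge GD\,\varphi_B(dGD)$, a threshold logarithmic in $B$. Then the extra term is at most $\Psi_B(U)$. Indeed, if $\zeta_*\ge dGD$ this follows from Lemma 1, and otherwise $\Psi_B(U)=dU/\zeta_*\ge U/(GD)$.

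In this range, Method I is minimax optimal up to an absolute constant in setting (a). The same holds in setting (b) once $D\sqrt V\ge GD+L^2D^3/G$.

**Remark 2 (When $U_T$ alone suffices).** Fix $U$ and let $V\to\infty$ in (b). The lower bound diverges, so Theorem 2 has no analogue for convex or exp-concave losses, even when $d=1$.

Taking $U\asymp\log T$ in (a) gives $\Omega(\log T)$ regret for strongly convex losses, so Theorem 2 needs smoothness. Its order $\log U_T$ cannot be improved, because $U_T=O(T)$ and strongly convex quadratic losses can force $\Omega(\log T)$ regret (Abernethy et al., 2008).

## 6 Implications and Applications

**A polynomial separation.** Let $\mathrm{hub}_\nu(y)$ equal $y^2/(2\nu)$ for $|y|\le\nu$ and $|y|-\nu/2$ otherwise. On $[-\frac12,\frac12]$, take
$$f_t(x)=\gamma\,\mathrm{hub}_\gamma(x+2\gamma\sigma_t),\qquad \gamma=T^{-1/4},$$
where the signs $\sigma_t\in\{\pm1\}$ change $\Theta(T)$ times. These losses are $1$-smooth and $1$-Lipschitz. They are not exp-concave, since they have linear pieces of nonzero slope.

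At each sign change, $\delta_t=2\gamma$ and $\omega_t\le8\gamma^2$. So $V_T=\Theta(\sqrt T)$ and $U_T\le64$. The gradient-variation bound is $O(T^{1/4})$, while Theorem 1 gives $O(\log T)$. After adding $x^2/4$ to every loss, the gradient-variation bound is $O(\log T)$, while Theorem 2 gives $O(1)$.

**Slowly drifting data.** For $f_t(x)=|\langle v_t,x\rangle-y_t|$ on the unit ball, we have $\omega_t\le2\|v_t-v_{t-1}\|+2|y_t-y_{t-1}|$. Theorem 1 thus adapts to the squared drift of the data. In contrast, an arbitrarily small shift of a kink inside the domain changes the gradient near it by about $2\|v_t\|$.

**Contaminated curvature.** Zhao et al. (2025) ask about sequences whose curvature varies over time. If all but $K$ losses are $\alpha$-exp-concave, then $U_T^\alpha\le8KG^2D^2$. For smooth losses, (3.4) gives
$$O\Big(\frac d\alpha\log(2+V_T)+\sqrt{dK\log(2+V_T)}\Big)$$
without knowledge of $K$ or $\alpha$. This replaces $T$ by $V_T$ in the bound that Kamijima and Ito (2024) prove for universal algorithms.

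## 7 Conclusion

With the same assumptions and feedback, universal gradient-variation regret can be sharpened by the value variation. The gain can be polynomial in $T$ for convex losses and a factor $\log T$ for strongly convex losses.

Two questions remain open here. We do not know whether the term $\varphi_B(dGD)$ is necessary below the threshold of Remark 1. We also do not know whether one algorithm can attain both the absolute constants of Theorem 1 and the strongly convex bound of Theorem 2.

## Appendix A. Omitted Proofs for Section 2

### A.1 Proof of Lemma 1

Put $x=B/\sqrt{dU}$ and $J=\log(1+x^2)$. Then $\Psi_B(U)=\zeta_*J$ and $\varphi_B(\zeta_*)=\zeta_*\log(1+x\sqrt J)$. The upper bound follows from $\sqrt J\le x$.

For the lower bound we need $(1+x\sqrt J)^2\ge1+x^2$. This is clear if $J\ge1$. If $J<1$, then $x^2=e^J-1\le2J$, so $x\sqrt J\ge x^2/2$, which suffices. ∎

### A.2 Proof of Lemma 2

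**One step.** Let $\tilde F_t$ be the objective in (2.3). Set $F_t=\tilde F_t+\langle e_t,\cdot\rangle+\frac2zq_t$ and $F_{\tau-1}=0$. Thus
$$F_t(y)=\frac{\mu_t}2\|y-x_0\|^2+\sum_{s=\tau}^t\Big(\langle\ell_s,y\rangle+\frac2zq_s(y)\Big).$$
Since $\mu_t$ is nondecreasing, $\tilde F_t(y_t)\ge\min_{\mathcal X}F_{t-1}+\langle\ell_{t-1},y_t\rangle$.

Let $y=y_t+v\in\mathcal X$. The optimality of $y_t$ gives
$$\tilde F_t(y)\ge\tilde F_t(y_t)+\tfrac12v^\top\big(A_t-\tfrac4zH_t\big)v.$$
Because $q_t$ is the squared norm of an affine map, $q_t(y)\ge\frac12q_t(y_t)-v^\top H_tv$. Therefore
$$F_t(y)\ge\min_{\mathcal X}F_{t-1}+\langle\ell_t,y_t\rangle+\frac{q_t(y_t)}z+\langle e_t,v\rangle+\tfrac12v^\top\big(A_t-\tfrac8zH_t\big)v.$$

For a base learner, $H_t\preceq32I$ and $z\ge32$, so $\frac{16}zH_t\preceq zI\preceq A_t$. For the anchor, $H_t=0$. In both cases the last two terms above sum to at least $\langle e_t,v\rangle+\frac14\|v\|_{A_t}^2\ge-\|e_t\|^2_{A_t^{-1}}$.

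Minimize over $y$, sum over $t$, and use $\min_{\mathcal X}F_T\le F_T(u)$. This yields
$$\sum_{t=\tau}^T\Big(\langle\ell_t,y_t-u\rangle+\frac{q_t(y_t)}z\Big)\le\frac{\mu_T}2+\mathcal E+\frac2z\sum_{t=\tau}^Tq_t(u).$$
Since $q_t\ge\xi_t^2\ge0$, the stated inequality for base learners follows.

**The anchor.** Let $E_t=\sum_{s\le t}\|e_s\|^2$, so that $E_t\le b_{t-1}^2$. Omitting rounds with $e_t=0$, we get $\mathcal E\le\sum_t\|e_t\|^2/\sqrt{E_t}\le2\sqrt{E_T}$. The anchor's regret is thus at most $b_T/2+2b_T\le3b_T$.

**The bound on $\mathcal E$.** For a Newton learner, set $A_{\tau-1}=dzI$. Then
$$\frac4z\|e_t\|^2_{A_t^{-1}}=1-\frac{\det A_{t-1}}{\det A_t}\le\log\frac{\det A_t}{\det A_{t-1}}.$$
Sum over $t$, apply the AM–GM inequality to the eigenvalues of $A_T$, and use $1+4x^2\le(1+x)^4$ for $x\ge0$:
$$\mathcal E\le\frac{dz}4\log\Big(1+\frac{4b_T^2}{d^2z^2}\Big)\le\varphi_{b_T}(dz).$$
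For an isotropic learner, $A_t\succeq\big(z+\frac4z\sum_{s=\tau}^t\|e_s\|^2\big)I$. The same calculation in dimension one gives $\mathcal E\le\varphi_{b_T}(z)$. ∎

### A.3 Proof of Lemma 3

Fix a learner and drop its index. Put $p=r_{t-1}(y_t)/z$ and $v=\xi_t(y_t)/z$, so that $|v|\le1/8$. Using $e^{v-v^2}\le1+v$ and $e^p(1-p)\le1$, we get
$$P_t=P_{t-1}e^pe^{v-v^2}\le P_{t-1}e^p(1-p)+P_{t-1}e^p(p+v)\le P_{t-1}+w_tr_t(y_t).$$
The function $r_t$ is affine and vanishes at $x_t$, so (2.4) gives $\sum_iw_{t,i}r_t(y_{t,i})=-w_0r_t(a_t)$. Summing over learners and rounds proves the claim. ∎

## Appendix B. Omitted Proofs for Section 3

### B.1 Proof of Lemma 4

Let $p_t=\langle g_t,x_t-u\rangle=f_t(x_t)-f_t(u)+N_t$. Then $|r_t(u)-p_t|\le\|\Delta_t\|$. For $t\ge2$, with $h=f_t-f_{t-1}$,
$$p_t-p_{t-1}=\big[h(x_{t-1})-h(u)\big]+\big[f_t(x_t)-f_t(x_{t-1})\big]+N_t-N_{t-1}.$$
The two brackets are at most $\omega_t$ and $\|\Delta_t\|$ in absolute value. Hence
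$$|\xi_t(u)|\le\omega_t+|N_t-N_{t-1}|+2\|\Delta_t\|+\|\Delta_{t-1}\|.$$
Since $N_t,N_{t-1}\in[0,2]$, we have $(N_t-N_{t-1})^2\le2(N_t+N_{t-1})$. By Cauchy–Schwarz,
$$\xi_t(u)^2\le4\omega_t^2+8(N_t+N_{t-1})+16\|\Delta_t\|^2+4\|\Delta_{t-1}\|^2.\tag{B.1}$$

If both $f_t$ and $f_{t-1}$ are $\alpha$-exp-concave, then $p_s^2\le2N_s/\alpha$ for $s\in\{t-1,t\}$. From $|\xi_t(u)|\le|p_t|+|p_{t-1}|+\|\Delta_t\|+\|\Delta_{t-1}\|$ we get
$$\xi_t(u)^2\le\frac8\alpha(N_t+N_{t-1})+4\|\Delta_t\|^2+4\|\Delta_{t-1}\|^2.\tag{B.2}$$
Use (B.2) in these rounds, (B.1) in the other rounds $t\ge2$, and $\xi_1(u)^2\le4$. Since $\alpha\le1$, summing proves the lemma. ∎

### B.2 Proof of Lemma 5

**Replacing $b_T$ by $B$.** We always have $b_T\le4\sqrt{T+1}\le6\sqrt T$. Under Assumption 2, for $t\ge2$,
$$\|e_t\|\le\delta_t+(L+1)\|\Delta_t\|+\|\Delta_{t-1}\|.\tag{B.3}$$
Minkowski's inequality and AM–GM then give
$$b_T\le5+\sqrt{V_T}+(L+2)\sqrt S\le5+\sqrt{V_T}+\Gamma(L+2)^2+\frac S{4\Gamma}.$$
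Since $(L+2)^2\le5(1+L^2)$, we have $b_T\le10\Gamma B+S/(4\Gamma)$, whichever entry attains the minimum in (3.2). Therefore $\Gamma\varphi_{b_T}(kz)\le10\Gamma^2\varphi_B(kz)+S/4$.

Let $u$ be an optimal comparator. Combining the last bound with (3.1) and (3.3) gives
$$\mathrm{Reg}_T\le10\Gamma^2\varphi_B(kz)+\frac2z\sum_{t=1}^Tq_t(u)+\frac12-\frac{3S}{16}-N.\tag{B.4}$$

**Newton type.** For $z\ge256/\alpha$, Lemma 4 gives
$$\frac2z\sum_tq_t(u)\le\frac12+\frac{8U_T^\alpha}z+N+\frac{3S}{16}.$$
Hence $\mathrm{Reg}_T\le10\Gamma^2\varphi_B(dz)+8U_T^\alpha/z+1$.

Let $\zeta_*$ be as in Lemma 1 with $U=U_T^\alpha$, and put $\zeta_*=0$ if $U_T^\alpha=0$. Choose a level $z\in[z_0,2z_0)$, where $z_0=256/\alpha+\zeta_*/d$. Then
$$\frac{U_T^\alpha}z\le\Psi_B(U_T^\alpha),\qquad \varphi_B(dz)\le512\,\varphi_B(d/\alpha)+2\Psi_B(U_T^\alpha).$$

**Isotropic type.** Strong convexity gives $\sum_t\|x_t-u\|^2\le2N/\lambda$. For a level $z\in[256/\lambda,512/\lambda)$, it follows that
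$$\frac2z\sum_tq_t(u)\le\frac N2+\frac S{16}.\tag{B.5}$$
Then (B.4) gives $\mathrm{Reg}_T\le C\Gamma^2\varphi_B(1/\lambda)+\frac12$.

In both cases the additive constant is absorbed by (2.1), because $B$, $d/\alpha$ and $1/\lambda$ are all at least $1$. ∎

### B.3 Proof of Theorem 1

**Meta regret analysis.** The levels started by round $T$ are distinct powers of two not exceeding $b_T$. The total initial wealth is therefore at most $4b_T$. By Lemmas 2 and 3, for every $T$ and $u$,
$$R_T(u)+\sum_iP_{T,i}\le4b_T+\sum_{t=1}^T\langle\ell_t,a_t-u\rangle\le7b_T.\tag{B.6}$$

**Overall regret analysis.** We verify (3.3) with $\Gamma=27$. Fix a type and a level $z$, and write $b=b_T$. We may assume $R_T(u)>0$. If $b\le kz$, then (B.6) and (2.1) give $R_T(u)\le7b\le11\varphi_b(kz)$.

Now let $b>kz$, so that $kz\le\varphi_b(kz)/\log2$. If level $z$ has not started, then $b\le b_{T-1}+4\le2z$, and $R_T(u)\le14z\le21\varphi_b(kz)$.

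Otherwise the level started in some round $\tau\le T$, and $\tau\ge2$ because $b_0=4$. Then $b_{\tau-1}\le b_{\tau-2}+4\le2z$, so (B.6) at time $\tau-1$ gives $R_{\tau-1}(u)\le14z$. Since $R_T(u)>0$, (B.6) at time $T$ gives $P_T\le7b$. Hence $z\log(P_T/z)\le2z+\varphi_b(z)$. Substituting into (2.6),
$$R_T(u)-\frac2z\sum_tq_t(u)\le17kz+2\varphi_b(kz)\le27\varphi_b(kz).$$

Lemma 5 now gives (3.4) and the strongly convex bound. The exp-concave bound is (3.4) with $U_T^\alpha=0$. The convex bound is (3.4) with $\alpha=1/(2GD)$ and $U_T^\alpha\le U_T$. ∎

## Appendix C. Omitted Proofs for Section 4

### C.1 Proof of Lemma 6

Let $h=f_t-f_{t-1}$, whose gradient is $2L$-Lipschitz on $\mathcal X$. Fix $x\in\mathcal X$ with $\delta=\|\nabla h(x)\|\in(0,2]$. Put $v=\nabla h(x)/\delta$ and $\theta=\delta/(4(L+1))\le1$.

Let $o$ be the center of the inscribed ball. The points $p^\pm=x+\theta(o\pm\rho v-x)$ lie in $\mathcal X$ and are within distance $\theta$ of $x$. On the segment between them, $\langle\nabla h,v\rangle\ge\delta-2L\theta\ge\delta/2$. Therefore
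$$\omega_t\ge h(p^+)-h(p^-)\ge\theta\rho\delta=\frac{\rho\delta^2}{4(L+1)}.$$
Taking the supremum over $x$ proves the lemma. ∎

### C.2 Proof of Theorem 2

**Meta regret analysis.** By Lemma 3, the total wealth never exceeds $3\sum_{j\ge5}j^{-2}<1$. Every started learner of level $z=2^j$ thus has $z\log(P_T/P_{\tau-1})\le2z\log j$. Since $|r_t|\le2$, the rounds before $\tau=z/32$ contribute at most $z/16$.

For Newton and isotropic learners, (2.6) becomes
$$R_T(u)\le3z\log j+\frac{kz}2+\mathcal E+\frac2z\sum_tq_t(u).\tag{C.1}$$
For the follower, (2.2) gives $\xi_t(a_t)^2\le2\|e_t\|^2+8\|\Delta_t\|^2$. Together with (2.5) and the anchor bound, this yields
$$R_T(u)\le3z\log j+\frac{2b_T^2+8S}z+3b_T.\tag{C.2}$$
Both inequalities also hold when $T<\tau$, with $\mathcal E=0$.

**The bounds of Theorem 1.** Put $\Lambda=\log\log(16T)\ge1$. Every level $2^j\le64b_T$ has $\log j\le C\Lambda$. Applying (C.2) with a level in $[32b_T,64b_T)$, which is at least $128$, gives
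$$R_T(u)\le C\Lambda b_T+S/16.$$
By (2.1), this proves (3.3) with $\Gamma=C\Lambda$ whenever $b_T\le kz$. If instead $b_T>kz$, then (C.1), Lemma 2 and (2.1) give the same conclusion. Lemma 5 now proves the first claim.

**Strongly convex losses.** Let $u$ be an optimal comparator, and take the isotropic learner of level $z\in[256/\lambda,512/\lambda)$. Since $\tau=z/32$,
$$A_t=\Big(z+\frac{128(t-\tau+1)}z\Big)I\succeq\frac tzI.$$
Combining (3.1), (B.5) and (C.1) gives
$$\mathrm{Reg}_T\le4z\log j+z\sum_{t=1}^T\frac{\|e_t\|^2}t-\frac S4.$$

Let $M=\sum_{t=2}^T\delta_t^4$ and $n=\lceil M+24z(L+1)^2\rceil$. The terms with $t\le n$ contribute at most $16(1+\log n)$ to the sum. For the remaining terms, (B.3), Cauchy–Schwarz and $\sum_{t>n}t^{-2}\le1/n$ give
$$\sum_{n<t\le T}\frac{\|e_t\|^2}t\le3\sqrt{\frac Mn}+\frac{6(L+1)^2S}n\le3+\frac S{4z}.$$
Since $j\le n$, we conclude that $\mathrm{Reg}_T\le Cz\log n$.

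Finally, put $\kappa=(1+L)/(\rho\lambda)$. Then $\kappa\ge4$, because $\rho,\lambda\le\frac12$. Lemma 6 gives $M\le16(L+1)^2U_T/\rho^2$, so $n\le C\kappa^2(1+U_T)$. Hence
$$\mathrm{Reg}_T\le\frac C\lambda\log\big(\kappa(1+U_T)\big),$$
which is the stated bound in normalized units. ∎

## Appendix D. Omitted Proofs for Section 5

### D.1 Proof of Theorem 3(a)

**Parameters.** We work in the original units. Write $\mathcal X=[-\beta,\beta]^d$ with $\beta=D/(2\sqrt d)$, and let $\gamma=G/2$. With $\zeta_*$ from Lemma 1, set
$$\zeta=\min\{\zeta_*,\zeta_0,B\},\qquad \theta=\frac\zeta{32d},\qquad n=\Big\lceil\frac{\theta^2}{\gamma^2\beta^2}\Big\rceil,\qquad m=1+\Big\lfloor\log_{16}\frac B\zeta\Big\rfloor.$$
The condition on $U$ gives $\zeta_*^2\ge dU/\log(1+T)\ge G^2D^2$. Also $\zeta_0\ge GD$. Hence $1\le B/\zeta\le\sqrt T$, and
$$\tfrac14\log(1+B/\zeta)\le m\le2\log(1+B/\zeta).\tag{D.1}$$
Using $d\le\sqrt T/32$, we get
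$$dn\le d+\frac{T\zeta^2}{64B^2}\le\frac{T\zeta}{16B},\qquad\text{so}\qquad 16^mdn\le T.\tag{D.2}$$
Let $n_j=16^{j-1}n$ and $\nu_j=\theta/(\gamma\sqrt{n_j})$. Then $\nu_1\le\beta$ and $\nu_{j+1}=\nu_j/4$.

**Construction.** There are $m$ stages. Stage $j$ has a center $c_j$, with $c_1=0$, and consists of $d$ blocks of $n_j$ rounds each. By (D.2), all stages fit within the horizon.

In each round of block $i$ of stage $j$, draw an independent uniform sign $\sigma_t$ and set
$$f_t(x)=\gamma\,\mathrm{hub}_{\nu_j}\big(x_i-c_{j,i}+2\nu_j\sigma_t\big)+Q_{j,i}(x),$$
where
$$Q_{j,i}(x)=\begin{cases}0,&\text{convex class},\\ \frac{\alpha G^2}2(x_i-c_{j,i})^2,&\text{exp-concave class},\\ \frac\lambda2\|x-c_j\|^2,&\text{strongly convex class}.\end{cases}$$
Let $\Sigma_{j,i}$ be the sum of the signs in this block. With $\operatorname{sgn}(0)=1$, the next center is
$$c_{j+1,i}=c_{j,i}-\tfrac34\nu_j\operatorname{sgn}(\Sigma_{j,i}).$$

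The cubes $c_j+[-\nu_j,\nu_j]^d$ are nested inside $\mathcal X$. The comparator $u=c_{m+1}$ lies in all of them, so for $j\le m$,
$$\nu_j/2\le-\operatorname{sgn}(\Sigma_{j,i})\,(u_i-c_{j,i})\le\nu_j.\tag{D.3}$$
In the remaining rounds, use the loss $\frac\lambda2\|x-u\|^2$ for the strongly convex class and the zero loss otherwise. These rounds add nonnegative regret against $u$.

**Class membership.** The Huber term and $Q_{j,i}$ each have gradient norm at most $G/2$ on $\mathcal X$, so Assumption 1 holds. Convexity and strong convexity are immediate. In the exp-concave case, $f_t$ depends only on $x_i$, and
$$\mathcal D_{f_t}(y,x)\ge\frac{\alpha G^2}2(y_i-x_i)^2\ge\frac\alpha2\langle\nabla f_t(x),y-x\rangle^2.$$

**Value variation.** Inside a block, $|f_t-f_{t-1}|\le4\gamma\nu_j$ everywhere, so $\omega_t\le8\gamma\nu_j$. By (D.1) and Lemma 1, these rounds contribute at most
$$64dm\theta^2=\frac{m\zeta^2}{16d}\le\frac{\zeta\varphi_B(\zeta)}{8d}\le\frac{\zeta_*\Psi_B(U)}{8d}=\frac U8.$$
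Between two blocks of the same stage, $f_t-f_{t-1}$ is a difference of two $G$-Lipschitz functions of one coordinate each. Thus $\omega_t\le2GD/\sqrt d$ there. At the end of a stage, $\omega_t\le2GD$. These transitions contribute at most
$$8mG^2D^2\le16G^2D^2\log(1+T)\le U/2.$$
Hence $U_T\le U$ for every outcome of the signs.

**Regret.** For $\sigma=\pm1$ we have $\mathrm{hub}_\nu(y+2\nu\sigma)\ge\sigma y+3\nu/2$, with equality when $|y|\le\nu$. So in block $i$ of stage $j$,
$$f_t(x_t)-f_t(u)\ge\gamma\sigma_t(x_{t,i}-c_{j,i})-\gamma\sigma_t(u_i-c_{j,i})-Q_{j,i}(u).$$
We sum the three terms over the block.

- The first has mean zero, since $\sigma_t$ is independent of $(x_t,c_j)$.
- The second sums to at least $\gamma\nu_j|\Sigma_{j,i}|/2$ by (D.3). Khintchine's inequality gives $\mathbb E|\Sigma_{j,i}|\ge\sqrt{n_j}/2$, so its mean is at least $\theta/4$.
- The third costs $n_jQ_{j,i}(u)$. Depending on the class, this is at most $0$, $2\alpha\theta^2$ or $2\lambda d\theta^2/G^2$. Each is at most $\theta/16$, because $\zeta\le\zeta_0$.

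Every block therefore contributes at least $\theta/8$ in expectation. By (D.1), Lemma 1 and (2.1),
$$\mathbb E[\mathrm{Reg}_T]\ge\frac{dm\theta}8\ge\frac{\varphi_B(\zeta)}{1024}\ge\frac1{2048}\min\big\{\Psi_B(U),\varphi_B(\zeta_0)\big\}.$$
The losses depend only on the signs, so some fixed outcome of the signs attains this bound. ∎

### D.2 Proof of Theorem 3(b)

Apply the construction above with $G$ replaced by $G'=\sqrt{V/(4T)}$. For large $T$ we have $G'\le G$, and the hypotheses of part (a) hold with $G'$. Moreover $V_T\le4G'^2T=V$.

The scale $G'D\sqrt T=B/2$ does not depend on $T$. For the convex and exp-concave classes, neither do $\zeta$, $\theta$ and $m$. As $T\to\infty$ we have $\gamma\to0$ and $\nu_1\to\beta$, so $\nu_m$ stays bounded away from zero.

The smoothness constant of the losses is at most $\gamma/\nu_m$, plus $\alpha G'^2$ in the exp-concave case. It tends to zero and is eventually below $L$. Finally, $\varphi_{B/2}\ge\varphi_B/2$ and $\Psi_{B/2}\ge\Psi_B/2$, which gives the stated bound. ∎
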